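# A Short Proof of Stability and Power-Efficiency for Distributed Energy Minimization in Multi-hop Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the main theorem of Lin, Lin and Shroff on distributed energy minimization under node-exclusive interference. Their protocol combines a constant-stepsize dual iteration with maximal-matching scheduling. Assuming that a relaxed problem with node load below one half is strictly feasible, the theorem bounds the queues at all times and shows that the average power is close to the value of that problem. The hardest step is to bound the scheduling delay. We subtract each node's scaled scheduling price from its backlog, so that the arrivals cancel. One resulting single-slot inequality then controls both backlog and delay. The proof needs no duality theorem, no convergence theorem and no multi-slot drift analysis. It holds for every positive stepsize and improves the constants.**

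***Index Terms*—Energy Minimization, Maximal Matching, Lyapunov Drift, Cross-Layer Optimization.**

## I. Introduction

The power needed to carry a given load through a multi-hop wireless network depends jointly on routing, power control and scheduling. Optimizing all three generally calls for a global computation in every time-slot [2]. For node-exclusive interference, Bhatia and Kodialam [3] studied a relaxation that limits only the fraction of time each node is busy. Lin, Lin and Shroff [1] turned this relaxation into a distributed protocol, in which a dual iteration requests link activations and a maximal-matching scheduler carries them out, possibly later. Their main result [1, Theorem 6] states that the queues remain bounded and that the average power is nearly optimal for the relaxation.

The proof in [1], the only one we know, has three stages. The first bounds the dual variables and the requested energy, using convexity, strong duality and the convergence theory of subgradient methods. The second bounds the scheduling delay. The third transfers these bounds to the real queues.

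Known methods already shorten the first stage. We use Neely's drift-plus-penalty argument [2], [4] and the Slater-point bound on dual iterates of Nedić and Ozdaglar [5]. Our third stage is essentially that of [1]. We prove both in full.

The difficulty lies in the second stage. Quadratic functions of node backlogs are a standard tool for maximal matching in fluid and stochastic models [6]–[8]. Here, however, the requests are deterministic and bursty, so such a function can increase in a single slot even when it is already large. The proof in [1] therefore chooses an averaging window, estimates the drift over that window, and treats small and large backlogs separately. It then uses a second, longer window to pass from backlog to delay. Charny et al. [9] obtain related deterministic delay guarantees for switches, with larger speedups or particular matching rules.

The contributions of this paper are as follows.

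- We remove both windows and the case distinction. The scheduling price of a node is driven by the same requests as its backlog, so a suitable difference of the two obeys an inequality with no arrival term. Its square bounds the backlog, and its sum over the two ends of a link bounds the delay. The construction draws on token buckets [10] and is in the spirit of perturbed Lyapunov functions [11]. We have not seen it applied to this problem.
- We obtain the full theorem of [1] under the same strict-feasibility assumption, without requiring a small stepsize. For a given bound on the prices and node load $1/2-\eta$, the delay bound grows as $\eta^{-2}$ rather than $\eta^{-3}$.

Sections II–IV recall the model, the algorithm and the protocol of [1]. Section V states the results and Section VI concludes. The main proofs are in the Appendix.

## II. Problem Formulation

The network is a finite directed graph $G(V,E)$ without loops or isolated nodes. Let $N_o(v)$ and $N_i(v)$ be the sets of links leaving and entering node $v$, and let $N(v)$ be their union. Time-slots are numbered $m=0,1,\dots$. The links active in a slot must form a matching, that is, no two of them may share a node.

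Link $e$ can transmit at any rate $R\in[0,a_e]$ using power $h_e(R)$, where $h_e$ is convex and non-decreasing with $h_e(0)=0$. Let $D$ be the set of destinations. Node $v$ generates traffic for $d\in D$ at rate $T_{vd}\ge0$. Throughout, pairs $(v,d)$ have $v\ne d$.

A vector $f=[f_e^d]\ge 0$ *carries the load* if

$$T_{vd}+\sum_{e\in N_i(v)}f_e^d-\sum_{e\in N_o(v)}f_e^d\le 0\quad\text{for all }(v,d).\tag{1}$$

Let $P^*$ be the infimum of the long-term average power over all schedules whose long-term average link rates equal $\sum_d f_e^d$ for some such $f$.

## III. Solution Methodology

### A. The Relaxed Problem

Let $t_e$ represent the fraction of time that link $e$ is active. Define

$$Y=\Big\{y=(f,t):\ f\ge0,\ \ 0\le t_e\le1,\ \ \sum_d f_e^d\le a_et_e\ \text{ for all }e\Big\},$$

$$\Theta(y)=\sum_{e:\,t_e>0}t_e\,h_e\Big(\frac{\sum_d f_e^d}{t_e}\Big)\ \ge 0.$$

Fix $\beta=\frac12-\eta$ with $0<\eta<\frac12$. Put $g_v(y)=\sum_{e\in N(v)}t_e-\beta$, and let $g_v^d(y)$ be the left side of (1). Collect all these quantities in one vector $g(y)$. The relaxed problem is

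$$\text{(B)}\qquad \Theta^*=\inf\{\Theta(y):\ y\in Y,\ g(y)\le0\}.$$

As in [1], we assume throughout that (B) is **strictly feasible**: for some $\bar y\in Y$ and $\sigma>0$, every component of $g(\bar y)$ is at most $-\sigma$.

### B. The Distributed Algorithm

Attach a price $\mu_v$ to $g_v$ and a price $q_v^d$ to $g_v^d$, and write $\lambda=(\mu,q)$. Given a stepsize $\alpha>0$ and any $\lambda(0)\ge0$, the algorithm computes

$$y(m)\in\operatorname*{argmin}_{y\in Y}\ \big[\Theta(y)+\lambda(m)\cdot g(y)\big],\tag{2}$$

$$\lambda(m+1)=\big[\lambda(m)+\alpha\,g(y(m))\big]^+.\tag{3}$$

The algorithm presupposes that the minimum is attained, which is automatic when each $h_e$ is continuous. Up to a constant, the objective in (2) is a sum of one term per link, and that term is positively homogeneous in $(f_e,t_e)$. A minimizer can thus be found locally with every $t_e(m)\in\{0,1\}$, and the algorithm uses such a minimizer.

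## IV. Mapping to Protocol Components

### A. Link Assignment

When $t_e(m)=1$, link $e$ creates a *job*, called a virtual packet in [1]. Running this job takes one slot, offers rate $f_e^d(m)$ to each destination $d$, and uses energy $h_e(\sum_d f_e^d(m))$. The jobs created in slot $m$ therefore have total energy $\Theta(y(m))$.

### B. Maximal-Matching Scheduling

Let $\nu_e(m)$ be the number of jobs waiting at link $e$ at the start of slot $m$, with $\nu_e(0)=0$. The scheduler picks a matching $\mathcal M(m)$ of links that have a job available, and each of them runs one job. Hence

$$\nu_e(m+1)=\nu_e(m)+t_e(m)-\mathbf 1_{\{e\in\mathcal M(m)\}}.\tag{4}$$

Let $s_v(m)=1$ if $\mathcal M(m)$ covers node $v$, and $s_v(m)=0$ otherwise. Maximality gives

$$s_u(m)+s_v(m)\ge1\quad\text{for every link }e=(u,v)\text{ with }\nu_e(m)>0.\tag{5}$$

The matching is otherwise arbitrary. Our proofs apply whether or not a job may run in the slot in which it is created.

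Let $\hat f_e^d(m)$ be the rate offered to $d$ by the job that link $e$ runs in slot $m$, or zero if $e$ is idle. The real queues, scaled by $\alpha$, are defined as in [1, Eq. (27)] by $Q_v^d(0)=0$ and

$$Q_v^d(m+1)=\Big[Q_v^d(m)+\alpha\Big(T_{vd}+\sum_{e\in N_i(v)}\hat f_e^d(m)-\sum_{e\in N_o(v)}\hat f_e^d(m)\Big)\Big]^+.\tag{6}$$

## V. Performance Analysis

We first consider the prices and the requested energy, and then the effect of the scheduler. All norms are Euclidean. The following elementary fact is used in both parts.

***Lemma 1:*** Let $\delta>0$ and $C\ge0$. If numbers $r_m\ge0$ satisfy $r_{m+1}^2\le r_m^2-2\delta r_m+C$ for all $m$, then

$$r_m\le\max\Big\{r_0,\ \frac{C}{2\delta}+\sqrt C\Big\}\quad\text{for all }m.$$

*Proof:* If $r_m\ge C/(2\delta)$, then $r_{m+1}\le r_m$. Otherwise $r_{m+1}\le\sqrt{r_m^2+C}\le C/(2\delta)+\sqrt C$. ∎

### A. Prices and Requested Energy with Constant Stepsizes

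We keep the constant of [1],

$$\bar W=4|E|^2+|V|+8\Big(\sum_e a_e\Big)^2+2\sum_{v,d}T_{vd}^2 .$$

***Lemma 2:*** For every $\alpha>0$, the sequence $\lambda(m)$ is bounded, and for every $M\ge1$,

$$\frac1M\sum_{m=0}^{M-1}\Theta(y(m))\le\Theta^*+\frac{\alpha\bar W}2+\frac{\|\lambda(0)\|^2}{2\alpha M}.\tag{7}$$

Appendix A gives the proof. From now on, $Q_1$ and $Q_3$ are any finite constants with $\mu_v(m)\le Q_1$ and $q_v^d(m)\le Q_3$ for all $v$, $d$ and $m$.

### B. Stability and Power-Efficiency under Maximal Matching

***Lemma 3:*** Every job runs at most $T_1$ slots after it is created, where

$$T_1=\frac{3|V|\,Q_1}{\alpha\eta^2}.$$

The proof, in Appendix B, is the new part of the argument. Together with Lemma 2, it yields the main theorem.

***Theorem 4:*** Let $\beta=\frac12-\eta\in(0,\frac12)$, and let (B) be strictly feasible. For every stepsize $\alpha>0$, every $\lambda(0)\ge0$ and every choice of maximal matchings, finite bounds $Q_1$ and $Q_3$ exist, and

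$$Q_v^d(m)\le Q_3+2\alpha T_1\sum_{e\in N_o(v)}a_e\quad\text{for all }v,d,m.\tag{8}$$

In particular, the protocol supports the offered load. The limit superior of its time-averaged power is at most $\Theta^*+\alpha\bar W/2$.

Appendix C gives the proof. For comparison, Theorem 6 of [1] asserts, for sufficiently small $\alpha$, the power bound $\Theta^*+\alpha\bar W$ and the queue bound

$$Q_3+\alpha\bar T_0\Big[2\sum_{e\in N_o(v)}a_e+T_{vd}\Big],\qquad \bar T_0=\frac{16\,Q_1}{\alpha\eta^3}\sum_{u\in V}|N(u)|^2 .$$

Since $|V|\le\sum_u|N(u)|^2$ and $\eta<1$, we have $T_1\le\bar T_0$. Theorem 4 thus implies that theorem with its stated constants. The separate statement in [1, Theorem 4] that the prices approach the dual optimal set is neither needed nor reproved here.

The power-efficiency ratio follows by the scaling argument of [1, Section III-A]. That argument uses a second-order model of $h_e$, and it implicitly requires the scaled rates to respect the limits $a_e$. We state both conditions. Neither is needed for Theorem 4.

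***Corollary 5:*** In the setting of Theorem 4, suppose that $h_e(R)=c_eR+c_e'R^2$ with $c_e,c_e'\ge0$. Suppose also that (B), with node load $1$ in place of $\beta$, has an optimal solution $(f,t)$ satisfying $\sum_d f_e^d\le\beta a_et_e$ for all $e$. Then the long-term average power of the protocol is at most

$$(2+\varepsilon)P^*+\alpha\bar W/2,\qquad \varepsilon=\frac1\beta-2=\frac{4\eta}{1-2\eta}.$$

Appendix D gives the proof.

## VI. Conclusion

We have derived the stability and power guarantees of [1] from two single-slot drift inequalities and a count of delayed jobs. The simplification comes from placing the scheduling price inside the Lyapunov function of the scheduler. The price already records every burst of requests, so the bursts need not be averaged over time.

## Appendix

### A. Proof of Lemma 2

For $y\in Y$ we have

$$g_v(y)^2\le|N(v)|^2+1,\qquad g_v^d(y)^2\le2T_{vd}^2+2\Big(\sum_{e\in N(v)}f_e^d\Big)^2 .$$

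Each link has two ends, so $\sum_v|N(v)|=2|E|$ and $\sum_{v,d}\sum_{e\in N(v)}f_e^d\le2\sum_ea_e$. Hence $\|g(y)\|^2\le\bar W$.

Square (3) and then apply (2). For every $y\in Y$,

$$\begin{aligned}\|\lambda(m+1)\|^2-\|\lambda(m)\|^2&\le2\alpha\,\lambda(m)\cdot g(y(m))+\alpha^2\bar W\\&\le2\alpha\big[\Theta(y)-\Theta(y(m))+\lambda(m)\cdot g(y)\big]+\alpha^2\bar W.\end{aligned}\tag{9}$$

First take $y=\bar y$. Since $\lambda(m)\ge0$, we have $\lambda(m)\cdot g(\bar y)\le-\sigma\|\lambda(m)\|$. Also $\Theta(y(m))\ge0$. Lemma 1, with $\delta=\alpha\sigma$ and $C=2\alpha\Theta(\bar y)+\alpha^2\bar W$, shows that $\|\lambda(m)\|$ is bounded.

Next take any feasible $y$, so that $\lambda(m)\cdot g(y)\le0$. Sum (9) over $0\le m<M$, divide by $2\alpha M$, and take the infimum over $y$. This gives (7). ∎

### B. Proof of Lemma 3

Let $B=Q_1/\alpha$ and $C=3|V|B$. We may assume that some job is created. By (3), the price $\mu_v$ at either end of its link is then at least $\alpha(1-\beta)$ in the next slot. Hence $B\ge\frac12$ and $C\ge1$.

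Define

$$b_v(m)=B-\frac{\mu_v(m)}{\alpha}\in[0,B],\qquad w_v(m)=b_v(m)+\sum_{e\in N(v)}\nu_e(m).$$

One may think of $b_v$ as a stock of tokens at node $v$, so that $w_v$ counts tokens and waiting jobs together.

Suppose $n$ jobs are created on the links of $N(v)$ in slot $m$. By (4), the backlog of these links changes by $n-s_v(m)$. By (3), $b_v(m+1)\le b_v(m)+\beta-n$. The two occurrences of $n$ cancel, leaving

$$0\le w_v(m+1)\le w_v(m)+\beta-s_v(m).\tag{10}$$

We first bound $w$. Omitting the argument $m$, we obtain from (5)

$$\sum_v w_v(1-2s_v)=\sum_v b_v(1-2s_v)+2\sum_{e=(u,v)}\nu_e\,(1-s_u-s_v)\le|V|B .$$

Square (10) and sum over $v$. Since $2(\beta-s_v)=(1-2s_v)-2\eta$ and $(\beta-s_v)^2\le1$,

$$\|w(m+1)\|^2\le\|w\|^2+|V|B-2\eta\sum_vw_v+|V|\le\|w\|^2-2\eta\|w\|+C .$$

We have $\|w(0)\|\le B\sqrt{|V|}\le C$ and $\sqrt C\le C\le C/(2\eta)$. Lemma 1 therefore gives $\|w(m)\|\le C/\eta$ for all $m$.

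Now consider a job on link $e=(u,v)$ that is created in slot $k$ and does not run before slot $k+L$. Then $\nu_e(m)>0$ for $m=k+1,\dots,k+L$. By (5) and (10), the sum $w_u+w_v$ falls by at least $1-2\beta=2\eta$ in each of these $L$ slots. This sum always lies in $[0,2C/\eta]$. Hence $L\le C/\eta^2=T_1$. ∎

### C. Proof of Theorem 4

The bounds $Q_1$ and $Q_3$ exist by Lemma 2. Each job runs only once and never before it is created. The energy used in the first $M$ slots is thus at most $\sum_{m<M}\Theta(y(m))$, and (7) gives the power bound.

To prove (8), fix $v$, $d$ and $m$, and let $k\le m$ be the last time with $Q_v^d(k)=0$. The projection in (6) has no effect in slots $k,\dots,m-1$, so

$$\frac{Q_v^d(m)}\alpha=\sum_{\tau=k}^{m-1}\Big(T_{vd}+\sum_{e\in N_i(v)}\hat f_e^d(\tau)-\sum_{e\in N_o(v)}\hat f_e^d(\tau)\Big).\tag{11}$$

Put $L=\lfloor T_1\rfloor$ and $j=\max\{k-L,0\}$. By Lemma 3, every job run during $[k,m)$ was created during $[j,m)$. Any other job created during $[j,m)$ runs during $[j,k)$ or $[m,m+L)$, so each link has at most $2L$ such jobs. Thus, for every link $e$,

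$$0\le\sum_{\tau=j}^{m-1}f_e^d(\tau)-\sum_{\tau=k}^{m-1}\hat f_e^d(\tau)\le2La_e .$$

In (11), apply the left inequality to incoming links and the right one to outgoing links. Since $T_{vd}\ge0$,

$$Q_v^d(m)\le\alpha\sum_{\tau=j}^{m-1}g_v^d(y(\tau))+2\alpha L\sum_{e\in N_o(v)}a_e .$$

By (3), the first term on the right is at most $q_v^d(m)-q_v^d(j)\le Q_3$. This proves (8). ∎

### D. Proof of Corollary 5

Let $\Theta_1=\Theta(f,t)$ be the value of (B) with node load $1$. By hypothesis, $(f,\beta t)$ is feasible for node load $\beta$. Replacing $t$ by $\beta t$ preserves the terms of $\Theta$ containing $c_e$ and multiplies those containing $c_e'$ by $1/\beta$. Hence $\Theta^*\le\Theta_1/\beta$.

Now take any schedule in the definition of $P^*$, with flow vector $f'$. Along some sequence of horizons, the fraction of slots in which each link $e$ is active converges to a limit $t'_e$. The active links always form a matching and have rates at most $a_e$, so $(f',t')$ is feasible for node load $1$.

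Apply Jensen's inequality over the active slots of each link and pass to the limit. The schedule's average power is then at least $\Theta(f',t')\ge\Theta_1$. Therefore $\Theta^*\le P^*/\beta$, and Theorem 4 completes the proof. ∎
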